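\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{\noindent{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\G}{\mathcal{G}(Z,C)}
\newcommand{\Cd}{C^-\setminus\{0\}}
\newcommand{\vp}{\varphi}
\newcommand{\idif}{\mathbin{\dot-}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title{A midpoint proof of the Minty principle in set-optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crespi and Schrage showed that minimizers of a convex set-valued function solve a scalarized Minty inequality, and that the converse holds if finitely many lower semicontinuous scalarizations suffice in that inequality. We prove this theorem, under the original assumptions, by comparing one test point with the midpoint of a segment. The only tools are separation and the convexity inequality for three points. We also include direct proofs of their other three optimality theorems. For vector-valued functions with a finite dimensional image space, the same comparison shows that the ordering cone need not be polyhedral.
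\end{abstract}

\section{Introduction}

The description of efficient points by a Minty variational inequality goes back to Giannessi \cite{Gian98}. It was extended to pseudoconvex objectives in \cite{YYT04} and, for ideal and weakly efficient points, to general ordering cones in \cite{CGR08}. Crespi and Schrage \cite{CS13} carried it over to set-optimization, using the solution concept of Heyde and L\"ohne \cite{HL11}. They prove four theorems, which relate infimizers and minimizers to inequalities of Stampacchia and Minty type. We regard the Minty principle for minimizers, \cite[Theorem 3.22]{CS13}, as the main one. It yields the classical vector result, and it has to overcome the difficulty that the functional which verifies the inequality may change from point to point.

Our purpose is to give a simpler proof of this principle. The proof in \cite{CS13} minimizes a scalarization over a segment, moves to the minimum point, applies the inequality again to get a new functional, and repeats until the process stops. Later work treats generalized convex functions by extending Diewert's mean value theorem to improper functions \cite{CHS15}, and weak minimizers by extracting one functional that works along a whole segment \cite{CS14a}. The argument below needs no minimum points, no iteration, no mean value theorem and no common functional. Suppose that $x$ has a strictly better value than $x_0$, and let $y$ be their midpoint. At any point $p$ between $x_0$ and $y$, the Minty inequality produces a scalarization $\vp$ with
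\[
\vp(p)<\vp(y)<\vp(x_0).
\]
For $p$ near $x_0$ this contradicts the definition of lower semicontinuity. The plan of refuting the inequality at a point of the segment is classical, compare \cite{YYT04}. The simplification comes from the fixed comparison point $y$, which is the same for all scalarizations.

Section 2 fixes the notation and proves the two elementary lemmas we use. Section 3 proves the four theorems of \cite{CS13} in their original order. The main one is Theorem \ref{thm:main}, and its proof does not depend on the other three. Section 4 recovers the vector principle for polyhedral cones and extends it to arbitrary closed convex cones in finite dimension. No result of \cite{CS13} is assumed.

\section{Preliminaries}

\subsection{Order and operations with sets}

The setting is that of \cite{CS13}. Thus $Z$ is a real locally convex Hausdorff space with dual $Z^*$, and $C\subseteq Z$ is a closed convex cone with $0\in C$ such that
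\[
C^-=\{z^*\in Z^*\mid z^*(c)\leq 0\text{ for all }c\in C\}\neq\{0\}.
\]
The image space is $\G=\{A\subseteq Z\mid A=\cl\co(A+C)\}$. It is ordered by $\supseteq$, so that larger sets are better, and the infimum of a family is the closed convex hull of its union. We put $0^+A=\{z\in Z\mid A+z\subseteq A\}$ for $A\neq\emptyset$, and $0^+\emptyset=\emptyset$.

In $\OLR=\R\cup\{\pm\infty\}$, subtraction is replaced by the residual
\[
r\idif s=\inf\{\tau\in\R\mid r\leq s+\tau\},
\]
see \cite{HS12}. It equals $r-s$ if $s$ is real. For all $r,s\in\OLR$, the definition shows that $r\leq s$ implies $r\idif s\leq 0$ and that $r<s$ implies $r\idif s<0$.

\subsection{Set-valued functions}

Let $X$ be a real linear space, $f:X\to\G$ and $\dom f=\{x\in X\mid f(x)\neq\emptyset\}$. The singleton $\{x_0\}$ is an {\em infimizer} if $f(x_0)=\inf f[X]$, that is, if $f(x_0)\supseteq f(x)$ for all $x\in X$. The point $x_0$ is a {\em minimizer} if no $x\in X$ satisfies $f(x)\supsetneq f(x_0)$. The scalarizations of $f$ are
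\[
\vp_{z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\}\in\OLR,\qquad z^*\in\Cd.
\]
They equal $+\infty$ exactly outside $\dom f$, and they may take the value $-\infty$.

\begin{lemma}\label{lem:sep}
For $a,b\in X$, we have $f(a)\supseteq f(b)$ if and only if $\vp_{z^*}(a)\leq\vp_{z^*}(b)$ for all $z^*\in\Cd$.
\end{lemma}
\proof
The inclusion clearly implies the inequalities. Now let $z\in f(b)\setminus f(a)$. If $f(a)\neq\emptyset$, strict separation of a point from a closed convex set gives $z^*\in Z^*\setminus\{0\}$ with $\sup z^*(f(a))<z^*(z)$, and $f(a)+C\subseteq f(a)$ forces $z^*\in C^-$. If $f(a)=\emptyset$, take any $z^*\in\Cd$. In both cases $\vp_{z^*}(b)\leq -z^*(z)<\vp_{z^*}(a)$.
\pend

The function $f$ is {\em convex} if its graph $\{(x,z)\mid z\in f(x)\}$ is convex. Then $\dom f$ is convex and each $\vp_{z^*}$ is convex, meaning that its epigraph in $X\times\R$ is convex. For distinct $a,c\in X$, we write $(a,c)$ for the segment between them without its end points. The second lemma is the familiar fact that a convex function which has started to increase keeps increasing.

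\begin{lemma}\label{lem:three}
Let $\vp:X\to\OLR$ be convex and $\vp(a)<\vp(b)<+\infty$. Then there is $\delta>0$ such that $\vp(b+t(b-a))\geq\vp(b)+t\delta$ for all $t>0$. In particular, $\vp(b)<\vp(c)$ whenever $b\in(a,c)$.
\end{lemma}
\proof
The value $\vp(b)$ is real. Choose $\delta>0$ with $\vp(a)\leq\vp(b)-\delta$. For every real $r\geq\vp(b+t(b-a))$, convexity gives $(1+t)\vp(b)\leq r+t(\vp(b)-\delta)$, that is, $r\geq\vp(b)+t\delta$.
\pend

Semicontinuity is needed only along segments, and only at their initial point. Given $x_0,x\in X$, write $x_t=x_0+t(x-x_0)$ and $f_{x_0,x}(t)=f(x_t)$ for $t\in[0,1]$.

\begin{definition}
Let $M^*\subseteq\Cd$. We call $f_{x_0,x}$ {\em $M^*$--l.s.c.\ at $0$} if
\[
\vp_{z^*}(x_0)\leq\liminf_{t\downarrow0}\vp_{z^*}(x_t)\quad\text{for all }z^*\in M^*,
\]
and {\em lattice l.s.c.\ at $0$} if $f(x_0)\supseteq\bigcap_{0<s<1}\cl\co\bigcup_{0\leq t<s}f(x_t)$.
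\end{definition}

\subsection{Directional derivatives}

For convex $f$, $x,u\in X$ and $t>0$, the set-valued difference quotient is
\[
Q_t(x,u)=\{z\in Z\mid f(x)+tz\subseteq f(x+tu)\}.
\]
The directional derivatives of $f$ and of its scalarizations are
\[
f'(x,u)=\cl\co\bigcup_{t>0}Q_t(x,u),\qquad
\vp'_{z^*}(x,u)=\inf_{t>0}\frac1t\bigl(\vp_{z^*}(x+tu)\idif\vp_{z^*}(x)\bigr).
\]

\begin{remark}
These infima are the Dini derivatives of \cite{CS13}, that is, the lower limits of the quotients as $t\downarrow0$. Indeed, let $z\in Q_t(x,u)$, $a\in f(x)$ and $0<s<t$. Then $a+sz=(1-\frac st)a+\frac st(a+tz)\in f(x+su)$, so $Q_s(x,u)\supseteq Q_t(x,u)$. Applied to $x\mapsto\{r\in\R\mid\vp_{z^*}(x)\leq r\}$, this shows that the scalar quotients are monotone too.
\end{remark}

\section{Main Results}

In this section $f:X\to\G$ is convex and $x_0\in\dom f$. Theorems \ref{thm:sviI}, \ref{thm:mviI} and \ref{thm:sviM} contain Theorems 3.4, 3.9 and 3.16 of \cite{CS13}. Their proofs adapt the usual scalar arguments and are given for completeness. We start with infimizers.

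\begin{definition}
The strict scalarized Stampacchia inequality, and the strict set-valued and scalarized Minty inequalities, require that for all $x\in X$ and $z^*\in\Cd$, respectively,
\begin{gather}
\vp_{z^*}(x_0)=-\infty\quad\text{or}\quad 0\leq\vp'_{z^*}(x_0,x-x_0);\label{sviI}\tag{$svi_I$}\\
f'(x,x_0-x)\supseteq 0^+f(x_0);\label{MVII}\tag{$MVI_I$}\\
\vp'_{z^*}(x,x_0-x)\leq0.\label{mviI}\tag{$mvi_I$}
\end{gather}
\end{definition}

\begin{theorem}\label{thm:sviI}
The point $x_0$ solves \eqref{sviI} if and only if $f(x_0)=\inf f[X]$.
\end{theorem}
\proof
By Lemma \ref{lem:sep}, $f(x_0)=\inf f[X]$ means that $x_0$ minimizes every $\vp_{z^*}$. This is automatic if $\vp_{z^*}(x_0)=-\infty$. Otherwise $\vp_{z^*}(x_0)$ is real, and it means that all difference quotients of $\vp_{z^*}$ at $x_0$ are nonnegative.
\pend

\begin{theorem}\label{thm:mviI}
The following are equivalent.
\begin{enumerate}[(a)]
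\item $f(x_0)=\inf f[X]$.
\item $x_0$ solves \eqref{MVII}, and each $f_{x_0,x}$ is lattice l.s.c.\ at $0$.
\item $x_0$ solves \eqref{mviI}, and each $f_{x_0,x}$ is lattice l.s.c.\ or $(\Cd)$--l.s.c.\ at $0$.
\end{enumerate}
\end{theorem}
\proof
Assume (a). Then $f(x)+0^+f(x_0)\subseteq f(x_0)$, so $0^+f(x_0)\subseteq Q_1(x,x_0-x)\subseteq f'(x,x_0-x)$. Lattice semicontinuity holds because the closed convex set $f(x_0)$ contains all values of $f$. This is (b).

Assume (b) and put $u=x_0-x$. If $z\in Q_t(x,u)$, then $\vp_{z^*}(x+tu)\leq\vp_{z^*}(x)-tz^*(z)$, hence $\vp'_{z^*}(x,u)\leq-z^*(z)$. The last inequality defines a closed convex set of points $z$, so it holds on $f'(x,u)$, and in particular at $z=0$. This gives (c).

Assume (c), and let $x\in\dom f\setminus\{x_0\}$ and $p\in(x_0,x)$. Since $x_0-p$ is a positive multiple of $p-x$, the inequality $\vp_{z^*}(x)<\vp_{z^*}(p)$ would give $\vp'_{z^*}(p,x_0-p)>0$ by Lemma \ref{lem:three}. Thus $\vp_{z^*}(p)\leq\vp_{z^*}(x)$ for all $z^*\in\Cd$, that is, $f(p)\supseteq f(x)$. As $p$ approaches $x_0$, either semicontinuity assumption yields $f(x_0)\supseteq f(x)$, the second one through Lemma \ref{lem:sep}. This proves (a).
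\pend

We now turn to minimizers.

\begin{theorem}\label{thm:sviM}
Each of the following Stampacchia conditions implies that $x_0$ is a minimizer.
\begin{enumerate}[(a)]
\item Either $f(x_0)=Z$, or $0\notin f'(x_0,x-x_0)$ for all $x\in\dom f$ with $f(x)\neq f(x_0)$.
\item For each $x\in\dom f$ with $f(x)\neq f(x_0)$ there is $z^*\in\Cd$ such that $-\infty=\vp_{z^*}(x_0)<\vp_{z^*}(x)$ or $0<\vp'_{z^*}(x_0,x-x_0)$.
\end{enumerate}
\end{theorem}
\proof
Suppose that $f(x)\supsetneq f(x_0)$. Then $x\in\dom f$, $f(x_0)\neq Z$ and $0\in Q_1(x_0,x-x_0)$, so (a) fails. For every $z^*\in\Cd$ we have $\vp_{z^*}(x)\leq\vp_{z^*}(x_0)$, and the quotient at $t=1$ gives $\vp'_{z^*}(x_0,x-x_0)\leq0$. So (b) fails as well.
\pend

\begin{definition}
Let $M^*\subseteq\Cd$. The point $x_0$ solves the scalarized Minty inequality with respect to $M^*$ if, for all $x\in X$,
\begin{equation}\label{mviM}\tag{$mvi_M$}
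f(x)\neq f(x_0)\ \Rightarrow\ \exists z^*\in M^*:\ \vp_{z^*}(x)\neq-\infty\ \text{ and }\ \vp'_{z^*}(x,x_0-x)<0.
\end{equation}
\end{definition}

The main theorem, \cite[Theorem 3.22]{CS13}, reads as follows.

\begin{theorem}\label{thm:main}
Let $f:X\to\G$ be convex and $x_0\in\dom f$.
\begin{enumerate}[(a)]
\item If $x_0$ is a minimizer, then it solves \eqref{mviM} with respect to $\Cd$.
\item If $x_0$ solves \eqref{mviM} with respect to a finite set $M^*\subseteq\Cd$, and $f_{x_0,x}$ is $M^*$--l.s.c.\ at $0$ for all $x\in X$, then $x_0$ is a minimizer.
\end{enumerate}
\end{theorem}
\proof
(a) If $f(x)\neq f(x_0)$, then $f(x)\not\supseteq f(x_0)$, and Lemma \ref{lem:sep} gives $z^*$ with $\vp_{z^*}(x_0)<\vp_{z^*}(x)$. Hence $\vp_{z^*}(x)\neq-\infty$ and $\vp'_{z^*}(x,x_0-x)\leq\vp_{z^*}(x_0)\idif\vp_{z^*}(x)<0$.

(b) Suppose that $f(x)\supsetneq f(x_0)$. Let $y=\frac12(x_0+x)$ and $p\in(x_0,y)$. All these points lie in $\dom f$.

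We have $f(p)\neq f(x_0)$. Otherwise, by Lemma \ref{lem:sep}, some scalarization would satisfy $\vp(x)<\vp(p)=\vp(x_0)$, which Lemma \ref{lem:three} excludes. So \eqref{mviM} applies at $p$. It gives $z^*\in M^*$ and a point $q=p+t(x_0-p)$, $t>0$, with $\vp_{z^*}(q)<\vp_{z^*}(p)$. The points $q,p,y,x$ lie on a line in this order. Using Lemma \ref{lem:three} twice, and then $f(x)\supseteq f(x_0)$, we obtain
\begin{equation}\label{eq:key}
\vp_{z^*}(p)<\vp_{z^*}(y)<\vp_{z^*}(x)\leq\vp_{z^*}(x_0).
\end{equation}
By lower semicontinuity, however, each $z^*\in M^*$ with $\vp_{z^*}(y)<\vp_{z^*}(x_0)$ satisfies $\vp_{z^*}(y)<\vp_{z^*}(p)$ for all $p\in(x_0,y)$ close enough to $x_0$. As $M^*$ is finite, one $p$ serves for all of them, and for this $p$ the chain \eqref{eq:key} is impossible.
\pend

\begin{remark}\label{rem:key}
Finiteness and semicontinuity enter only after \eqref{eq:key}. Thus, if $f(x)\supsetneq f(x_0)$ and $x_0$ solves \eqref{mviM} with respect to an arbitrary set $M^*$, then for every $p\in(x_0,y)$ some $z^*\in M^*$ satisfies \eqref{eq:key}.
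\end{remark}

\section{Application to vector optimization}

Let $\psi:S\subseteq X\to Z$, and put $f(x)=\psi(x)+C$ for $x\in S$ and $f(x)=\emptyset$ otherwise. The function $\psi$ is {\em $C$--convex} if $f$ is convex. A point $x_0\in S$ is {\em efficient} if, for $x\in S$, $\psi(x_0)\in\psi(x)+C$ implies $\psi(x)\in\psi(x_0)+C$. This says exactly that $x_0$ is a minimizer of $f$. The set-valued Minty inequality of \cite{CS13} is
\begin{equation}\label{MVIM}\tag{$MVI_M$}
\forall x\in X:\quad f(x)\neq f(x_0)\ \Rightarrow\ f'(x,x_0-x)\not\subseteq0^+f(x).
\end{equation}

Case (i) of the next theorem is \cite[Theorem 4.10]{CS13}. In \cite{CS14b}, after Example 3.14, it is asked whether assumptions other than finiteness of $M^*$ can make \eqref{mviM} equivalent to minimality. Case (ii) provides one for vector-valued functions.

\begin{theorem}\label{thm:vector}
Let $\psi$ be $C$--convex, $x_0\in S$, and let $f_{x_0,x}$ be $(\Cd)$--l.s.c.\ at $0$ for all $x\in X$. Assume that
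\begin{enumerate}[(i)]
\item $C$ is polyhedral, or
\item $Z$ has finite dimension.
\end{enumerate}
Then $x_0$ is efficient if and only if it solves \eqref{MVIM}.
\end{theorem}
\proof
Let $M^*\subseteq\Cd$ be any set with
\begin{equation}\label{eq:cone}
C=\{z\in Z\mid z^*(z)\leq0\text{ for all }z^*\in M^*\}.
\end{equation}
By separation, $\Cd$ is such a set. We first check that \eqref{MVIM} is equivalent to \eqref{mviM} with respect to $M^*$. At $x\notin S$ both conclusions hold, since the derivatives are $Z$ and $-\infty$. Let $x\in S$ and $u=x_0-x$. Then $0^+f(x)=C$, and
\[
Q_t(x,u)=\tfrac1t\bigl(\psi(x+tu)-\psi(x)\bigr)+C\quad\text{if }x+tu\in S,
\]
while $Q_t(x,u)=\emptyset$ otherwise. Hence $f'(x,u)\not\subseteq C$ if and only if $\psi(x+tu)-\psi(x)\notin C$ for some $t>0$ with $x+tu\in S$. Since $\vp_{z^*}=-z^*\circ\psi$ is real-valued on $S$, by \eqref{eq:cone} this means that $\vp'_{z^*}(x,u)<0$ for some $z^*\in M^*$.

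Theorem \ref{thm:main} (a) now shows that efficient points solve \eqref{MVIM}. In case (i), $M^*$ can be chosen finite, and Theorem \ref{thm:main} (b) gives the converse.

In case (ii), suppose that $x_0$ solves \eqref{MVIM} and $f(x)\supsetneq f(x_0)$. For $z^*\in\Cd$ and $t\in[0,1]$ put
\[
h_{z^*}(t)=\vp_{z^*}(x_0)-\vp_{z^*}(x_t)=z^*\bigl(\psi(x_t)-\psi(x_0)\bigr).
\]
This function is concave with $h_{z^*}(0)=0\leq h_{z^*}(1)$. It is therefore nonnegative, and
\[
h_{z^*}(t)\leq h_{z^*}(t)+h_{z^*}(1-t)\leq2h_{z^*}(\tfrac12).
\]
Semicontinuity gives $h_{z^*}(t)\to0$ as $t\downarrow0$. The functions $h_{z^*}$ span a finite dimensional space $V$ of bounded functions, which we equip with the supremum norm. The evaluations $h\mapsto h(t)$ tend to $0$ pointwise on $V$ as $t\downarrow0$, hence in norm. So there is $t\in(0,\frac12)$ with
\[
h_{z^*}(t)\leq\tfrac12\|h_{z^*}\|_\infty\leq h_{z^*}(\tfrac12)\quad\text{for all }z^*\in\Cd.
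\]
For $p=x_t$ and $y=x_{1/2}$, this says that $\vp_{z^*}(y)\leq\vp_{z^*}(p)$ for all $z^*\in\Cd$, contradicting Remark \ref{rem:key}.
\pend

The next example is modelled on \cite[Example 3.23]{CS13} and \cite[Example 3.14]{CS14b}. It shows that Theorem \ref{thm:vector} fails if both (i) and (ii) are dropped, and that Theorem \ref{thm:main} (b) fails for infinite $M^*$.

\begin{example}
Let $Z=\ell^\infty$ with its nonnegative cone $C$, let $S=[0,1]\subseteq\R$, and define $\psi$ by its coordinates
\[
\psi_n(x)=-\min\{x,(1-x)/n\},\qquad n\geq1.
\]
Then $\psi$ is $C$--convex and Lipschitz, $\psi(0)=\psi(1)=0$, and $\psi(x)\in-C\setminus\{0\}$ for $0<x<1$. Thus $x_0=0$ is not efficient. Yet for $0<x<1$ and $n>(1-x)/x$, the scalarization $\psi_n$ has slope $1/n$ near $x$, so $\psi_n'(x,-x)=-x/n<0$. Hence $x_0$ solves \eqref{mviM} with respect to $\Cd$, and therefore also \eqref{MVIM}.
\end{example}

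\section{Conclusion}

The Minty principle for minimizers follows from the chain \eqref{eq:key}, which comes from a single application of the variational inequality. To conclude, one only has to find a point $p$ at which no scalarization satisfies this chain. For finitely many scalarizations, proper or not, the definition of lower semicontinuity supplies such a point. For vector-valued functions in finite dimension, one point serves the whole dual cone.

\end{document}
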